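# Nearly Quadratic Memory Is Necessary for Solving Minty Variational Inequalities with Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

Double projection algorithms build each hyperplane from a few stored vectors, whereas cutting plane methods store a matrix. We prove that no choice of search direction closes the gap between them. We consider variational inequalities on the unit ball of $\mathbb R^n$ whose mapping is $\kappa$-Lipschitz and satisfies a strong Minty condition. For all $\delta\in(0,1)$ and $a>0$ there is a constant $c$ such that, for $\kappa=n^c$ and large $n$, every randomized algorithm with $n^{2-\delta}$ bits of memory needs at least $n^a$ exact evaluations to come within $n^{-2}$ of the solution. The exponent 2 is optimal. The same lower bound holds for minimizing Lipschitz convex functions to accuracy $\varepsilon=n^{-c}$, provided the oracle may return approximate values and $\eta$-subgradients, with $\eta$ polynomially smaller than $\varepsilon$.

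## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, with projection $\Pi_C$, and let $f:C\to\mathbb R^n$ be continuous. The problem $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with
$$\langle f(x^*),y-x^*\rangle\ge0,\qquad\forall y\in C.\tag{1}$$
Projection methods are commonly analysed under the Minty-type condition that solutions exist and each solution $x^*$ satisfies
$$\langle f(y),y-x^*\rangle\ge0,\qquad\forall y\in C.\tag{2}$$

The double projection algorithm of Solodov and Svaiter [1] finds a point $y^k$ by a line search, uses $f(y^k)$ to separate the iterate $x^k$ from the solutions, and projects. He [2] changed the separating hyperplane. Zheng [3] unified several such methods by taking as normal vector a linear combination of $f(x^k)$, $f(y^k)$ and the residual $r_\mu(x^k)$, where $r_\mu(x)=x-\Pi_C(x-\mu f(x))$. That paper obtains a rate under Lipschitz continuity and an error bound. It closes by asking how the direction should be chosen and whether other combinations are available.

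All these methods carry a bounded number of vectors, and the known bounds for methods of this kind grow like a power of the Lipschitz constant; see, for example, [4]. By contrast, Anagnostides et al. [5] solve Minty problems in time polynomial in the dimension and in the *logarithms* of the Lipschitz constant and the inverse accuracy. Their ellipsoid method stores an $n\times n$ matrix. The strongest form of Zheng's question is therefore whether some rule for combining far fewer than $n$ vectors can give such a guarantee. To cover every rule, we use the following scheme, essentially that of Woodworth and Srebro [6].

*Algorithm 1 ($M$ bits, $N$ evaluations).* Draw a random seed, independently of the problem, and choose a state $\psi_1\in\{0,1\}^M$. For $t=1,\dots,N$, do the following.

*Step 1.* Choose $x^t\in C$ as a function of $t$, the seed and $\psi_t$.

*Step 2.* Receive $f(x^t)$ exactly.

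*Step 3.* Choose $\psi_{t+1}\in\{0,1\}^M$ as a function of $t$, the seed, $\psi_t$ and $f(x^t)$.

The functions are measurable and otherwise arbitrary. The algorithm *finds* a point with a given property if some $x^t$ has that property.

From now on $C$ is the closed unit ball. Let $\mathcal F(n,\kappa)$ be the class of $\kappa$-Lipschitz mappings $f:C\to\mathbb R^n$ for which some $x^*\in C$ satisfies
$$f(x^*)=0,\qquad\langle f(x),x-x^*\rangle\ge\tfrac12\|x-x^*\|^2,\quad\forall x\in C.\tag{3}$$
These problems have a unique solution, property (2) and a global error bound. Our main result, Theorem 10, says that for large $n$ and $1\le P\le\ln n$, finding a point within $n^{-2}$ of $x^*$ on this class requires
$$N\ge n^{\delta P/10}\qquad\text{when}\qquad M\le n^{2-\delta},\quad\kappa=n^{5\cdot25^P}.$$
With $O(n^2\ln\kappa)$ bits, $O(n\ln\kappa)$ evaluations suffice.

The closest earlier results concern convex problems. For convex minimization with an exact oracle, Marsden et al. [7] proved that $n^{5/4-\delta}$ bits force a superlinear number of queries. The range was extended to $n^{2-\delta}$ bits by Blanchard et al. [8] for deterministic algorithms, and by Chen and Peng [9] for randomized ones at quasipolynomially small accuracy. All these query bounds are below $n^2$.

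For convex feasibility, Blanchard [10] proved lower bounds that are powers of the inverse accuracy. They apply to deterministic algorithms with $n^{2-\delta}$ bits and to randomized algorithms with $n^{5/4-\delta}$ bits. His separation oracles are resampled during the run, so they do not define a mapping $f$. Our bound grows more slowly than his. However, it exceeds every polynomial in $n$ and $\ln\kappa$, holds for a fixed Lipschitz mapping, and reaches nearly quadratic memory for randomized algorithms.

We take from [7] the idea that an algorithm with little memory must consult a random matrix again whenever it needs many new vectors near its kernel. The stacking of such obstacles in levels comes from [10]. Two further ingredients are needed here. One is a lower bound for matrix-vector products whose failure probability survives a union bound over all memory states. The other is a small perturbation, frozen into $f$, that makes nearly dependent queries uninformative.

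Our mappings are monotone only up to a small additive error. We claim nothing for exactly monotone or pseudomonotone mappings, or for exact subgradient oracles.

Section 2 collects auxiliary facts. Section 3 constructs the hard problems, and Section 4 proves the lower bound. Section 5 treats convex minimization, and Section 6 lists open questions.

## 2. Preliminaries

**Lemma 2.** *If $f\in\mathcal F(n,\kappa)$, then $\|x-x^*\|\le2(\kappa+1)\|r_1(x)\|$ for all $x\in C$. In particular, $x^*$ is the only solution of (1), and (2) holds.*

*Proof.* Put $r=r_1(x)$. The projection inequality gives $\langle r-f(x),x^*-x+r\rangle\le0$. Hence
$$\tfrac12\|x-x^*\|^2\le\langle f(x),x-x^*\rangle\le\langle r,f(x)+x-x^*\rangle\le(\kappa+1)\|r\|\,\|x-x^*\|.\qquad\square$$

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values of a matrix $X$, and $\operatorname{vol}X=\det(X^*X)^{1/2}$. This volume is the product of the distances of the columns from the spans of their predecessors. The following facts are standard.

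**Lemma 3.**

(i) *For real or complex matrices, $\operatorname{vol}[X,X']\le\operatorname{vol}X\operatorname{vol}X'$. If $X$ has $j$ columns, then $\operatorname{vol}(BX)\le\sigma_1(B)\cdots\sigma_j(B)\operatorname{vol}X$. Also $\sigma_i(BX)\le\min\{\|B\|\sigma_i(X),\sigma_i(B)\|X\|\}$ and, for square $X$, $\sigma_i(I-X)\le1+\sigma_i(X)$.*

(ii) *(Chebyshev) If $\pi$ is a real polynomial of degree at most $q$ and $g>1$, then $|\pi(0)|\le\big(\frac{g+1}{g-1}\big)^q\max_{g^{-2}\le s\le1}|\pi(s)|$.*

(iii) *(Harnack) A nonnegative harmonic function on a disc is, on the concentric disc of half the radius, at most three times its value at the centre.*

(iv) *A standard Gaussian matrix with $n$ columns and at most $n$ rows has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.*

**Lemma 4.** *Let $g,j,m$ be positive integers with $4\mid m$ and $q:=2gj\le m/4$. Put $\tau^2=m/(4g)$. If $Z$ is an $m\times q$ standard Gaussian matrix, then with probability at least $1-e^{-jm/2}$,*
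$$\prod_{i=1}^q\max\{1,\tau/\sigma_i(Z)\}\le e^{2j}.\tag{4}$$

*Proof.* Call the product $\Theta$. Expanding in principal minors and using Jacobi's identity gives
$$\Theta^2\le\det\big(I+\tau^2(Z^TZ)^{-1}\big)=\sum_{H\subset\{1,\dots,q\}}\tau^{2|H|}\,\frac{(\operatorname{vol}Z_{H^c})^2}{(\operatorname{vol}Z)^2},$$
where $Z_{H^c}$ consists of the columns outside $H$. By Gram–Schmidt, each quotient is the reciprocal of a product of $|H|$ independent $\chi^2$ variables, each with more than $3m/4$ degrees of freedom. For $d>3m/4$,
$$\mathbb E(\chi_d^2)^{-m/4}=\prod_{i=1}^{m/4}(d-2i)^{-1}\le(4/m)^{m/4}.$$
By the triangle inequality, the $L^{m/4}$ norm of $\Theta^2$ is at most $(1+4\tau^2/m)^q\le e^{2j}$. Markov's inequality gives $\Pr(\Theta^2>e^{4j})\le e^{-jm/2}$. $\square$

**Lemma 5.** *Let $R$ be a real strictly upper triangular $q\times q$ matrix, let $s_0>0$, and put $Q=(I-s_0R)^{-1}$. Suppose that $\Lambda\ge1$ and $\prod_i\max\{1,\sigma_i(Q)/\Lambda\}\le e^E$. Let $[K,K']$ be an orthogonal matrix, where $K$ has $j$ columns, and define*
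$$\pi(s)=\det[K,(I-sR)K'].\tag{5}$$
*Then $|\pi(s_0(1+t))|\le2^je^{3E}\operatorname{vol}(QK)$ whenever $|t|\le1/(8\Lambda)$.*

*Proof.* Truncating the singular values, write $Q=Q_0+Q_1$ with $\|Q_0\|\le\Lambda$ and $\sigma_i(Q_1)=\max\{\sigma_i(Q)-\Lambda,0\}$. For complex $t$ with $|t|\le1/(4\Lambda)$, put
$$\Phi(t)=I-t(Q_0-I),\qquad X(t)=t\Phi(t)^{-1}Q_1.$$
Here $\|\Phi(t)-I\|\le1/2$, so $\|\Phi(t)^{-1}\|\le2$. By Lemma 3(i), $\sigma_i(I-X(t))\le\max\{1,\sigma_i(Q)/\Lambda\}$. Thus every product of singular values of $I-X(t)$ with distinct indices is at most $e^E$.

Since $s_0QR=Q-I$,
$$Q\big(I-s_0(1+t)R\big)=I-t(Q-I)=\Phi(t)(I-X(t)).\tag{6}$$
The left side has determinant 1, because $R$ is strictly triangular. Hence the harmonic function $E+\ln|\det\Phi(t)|$ is nonnegative, and its value at $0$ is $E$. Lemma 3(iii) gives $|\det\Phi(t)|\le e^{2E}$ for $|t|\le1/(8\Lambda)$.

Finally, $\det Q=1$ and (6) yield
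$$|\pi(s_0(1+t))|=|\det\Phi(t)|\,\big|\det[\Phi(t)^{-1}QK,(I-X(t))K']\big|\le e^{2E}\cdot2^j\operatorname{vol}(QK)\cdot e^E.\qquad\square$$

## 3. The Hard Problems and Their Properties

Fix $\delta\in(0,1)$ and an integer $P$ with $1\le P\le\ln n$. Throughout, $n$ exceeds a threshold that depends only on $\delta$. Choose powers of two $g,k$ and integers $J,m$ by
$$n^{\delta/10}\le g<2n^{\delta/10},\qquad J=g^2,\qquad m=4\Big\lfloor\frac n{400PJ}\Big\rfloor,\qquad\frac m{16g}<k\le\frac m{8g}.$$
Then, for an absolute constant $c_0>0$,
$$\frac n{200}\le PJm\le\frac n{100},\qquad km\ge\frac{c_0\,n^{2-\delta/2}}{\ln^2n}.\tag{7}$$

Let $\Gamma$ be a $Jm\times n$ standard Gaussian matrix, divided into $J$ blocks of $m$ rows. Let $S$ be the diagonal matrix equal to $s_\ell=g^{-2\ell/J}$ on block $\ell$, for $\ell=1,\dots,J$. Define
$$A=\frac{S^{1/2}\Gamma}{3\sqrt n}.\tag{8}$$
The next lemma shows that $2gj$ products with $A^TA$ almost never produce $j$ independent vectors near $\ker A$. The Gaussian conditioning in its proof is familiar from [11], and the use of Chebyshev polynomials for lower bounds from [12].

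**Lemma 6.** *Let $1\le j\le k$. Consider a procedure that adaptively chooses at most $2gj$ vectors $v$ and observes $A^TAv$ for each. It may use randomness independent of $\Gamma$. Outside an event of probability at most $Je^{-jm/2}$, the following holds. If $\|\Gamma\|\le3\sqrt n$, then*
$$\operatorname{vol}(AX)\ge n^{-j}\operatorname{vol}X\tag{9}$$
*for every matrix $X$ whose $j$ columns lie in the span of the chosen vectors.*

*Proof.* By orthogonalizing and adding queries, we may assume that the procedure chooses exactly $q=2gj\le m/4$ orthonormal vectors. Put $V=[v_1,\dots,v_q]$ and $Y=\Gamma V$.

At step $i$, reveal $\Gamma v_i$ and then $\Gamma^T(S\Gamma v_i)$. This includes what the procedure sees. Let $U_i=\operatorname{span}\{S\Gamma v_1,\dots,S\Gamma v_i\}$. Each observation is a linear measurement of $\Gamma$ determined by the earlier ones. So, given the first $i$ steps, the block of $\Gamma$ from $\{v_1,\dots,v_i\}^\perp$ to $U_i^\perp$ is still standard Gaussian. With auxiliary independent standard Gaussian vectors $\xi_i$, the vectors
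$$z_{i+1}=\Pi_{U_i^\perp}\Gamma v_{i+1}+\Pi_{U_i}\xi_{i+1},\qquad 0\le i<q,$$
are therefore the columns of a standard Gaussian matrix $Z$.

Since $\Gamma v_{i+1}-z_{i+1}\in U_i$, we have $Y-Z=SYR$ for some strictly upper triangular $R$. Block by block, this reads
$$Y_\ell(I-s_\ell R)=Z_\ell,\qquad\ell=1,\dots,J.\tag{10}$$
By Lemma 4, all the $Z_\ell$ satisfy (4) outside an event of probability at most $Je^{-jm/2}$. Assume that they do, and that $\|\Gamma\|\le3\sqrt n$. It suffices to prove (9) for $X=VK$, where $K$ has $j$ orthonormal columns. Define $\pi$ by (5).

By (10), $Q_\ell:=(I-s_\ell R)^{-1}=Z_\ell^+Y_\ell$, where $Z_\ell^+$ is the pseudoinverse. By (4) and Lemma 3(i), Lemma 5 applies with $\Lambda=3\sqrt n/\tau$ and $E=2j$. Also $Y_\ell^TY_\ell\preceq9ng^2V^TA^TAV$, so
$$\operatorname{vol}(Q_\ell K)\le\tau^{-j}e^{2j}\operatorname{vol}(Y_\ell K)\le(3e^2g\sqrt n/\tau)^j\operatorname{vol}(AVK).$$

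Every $s\in[g^{-2},1]$ equals $s_\ell(1+t)$ for some $\ell$ and some $0\le t\le g^{2/J}-1=O(g^{-2}\ln g)$. By (7), $\Lambda=O(\sqrt P\,g^{3/2})$, so $t\le1/(8\Lambda)$ for large $n$. Lemma 5 thus bounds $\pi$ on the whole interval:
$$|\pi(s)|\le(6e^8g\sqrt n/\tau)^j\operatorname{vol}(AVK),\qquad g^{-2}\le s\le1.$$
The degree of $\pi$ is at most $2gj$, and $|\pi(0)|=1$. The factor in Lemma 3(ii) is at most $e^{6j}$. Hence
$$\operatorname{vol}(AVK)\ge\Big(\frac{\tau}{6e^{14}g\sqrt n}\Big)^j\ge n^{-j}.\qquad\square$$

We now build the mapping. Take independent copies $A_1,\dots,A_P$ of (8), with Gaussian factors $\Gamma_1,\dots,\Gamma_P$. Put
$$\lambda=n^{5^P},\qquad w_p=\lambda^{5^{P+1-p}},\quad\rho_p=w_p^{-3}\quad(1\le p\le P),\qquad\rho_{P+1}=\tfrac14.$$
Thus $w_P=\lambda^5$ and $w_{p-1}=w_p^5$. Set $\kappa=w_1^5=n^{5\cdot25^P}$. With $e_1$ the first coordinate vector, define
$$\varphi(x)=\max_{1\le p\le P}w_p\|A_px\|,\qquad F(x)=\varphi(x)+\tfrac12\|x-e_1\|^2.$$
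Let $x^*$ be the minimizer of $F$ on $C$, and let $F^*=F(x^*)$.

The *report of level $p$* at a point $y$ is
$$D_p(y)=\big(w_p\|A_py\|,\,u_p(y)\big),\qquad u_p(y)=\frac{w_pA_p^TA_py}{\max\{\|A_py\|,(\lambda w_p)^{-1}\}}.$$
It can be computed from $y$ and $A_p^TA_py$. For all $x$ and $y$,
$$\langle u_p(y),x\rangle\le\varphi(x),\qquad\langle u_p(y),y\rangle\ge w_p\|A_py\|-1/\lambda.\tag{11}$$
The vector $u_p(y)$ is $w_pA_p^T$ applied to the projection of $\lambda w_pA_py$ onto a unit ball. So if $\|A_p\|\le1$, then $\|u_p(y)\|\le w_p$ and $D_p$ is $2\lambda w_p^2$-Lipschitz.

Use the standard (Freudenthal) triangulation with vertex set $(\rho_1/n)\mathbb Z^n$. Its simplices have diameter at most $\rho_1$. Assign to each $x\in C$, by a fixed rule, a simplex containing it, and call its $n+1$ vertices the *vertices of $x$*. For each level $p$ and each lattice point $y$ with $\|y\|\le2$, draw once and for all an independent vector $\zeta_{p,y}\sim\mathcal N(0,\lambda^{-4}I_{n+1})$. The *noisy report* is $D_p(y)+\zeta_{p,y}$.

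At each such lattice point, select the noisy report with the largest first coordinate, breaking ties by the least $p$. Interpolate the selected reports linearly on simplices. This gives a continuous function $(a,b):C\to\mathbb R\times\mathbb R^n$. With $\nu=7/\lambda$, define
$$f_0(x)=x-e_1+b(x),\qquad\chi(x)=\Pi_{[0,1]}\Big(2-\frac{F(x)-F^*}{\nu}\Big),$$
$$f(x)=(1-\chi(x))f_0(x)+\chi(x)(x-x^*).\tag{12}$$

Finally, put
$$\Omega_1=C,\qquad\Omega_p=\{x\in C:\|A_{p-1}x\|\le\rho_p/n\}\quad(2\le p\le P+1).$$
Call $x$ *final* if $x\in\Omega_{P+1}$ and $\|x\|>1/4$. Let $\mathcal G$ be the event that all $\|\Gamma_p\|\le3\sqrt n$, all $\|\zeta_{p,y}\|\le1/\lambda$, and $\operatorname{dist}(e_1,\bigcap_p\ker A_p)\le1/2$. On $\mathcal G$, every $\|A_p\|\le1$.

**Lemma 7.** *We have $\Pr(\mathcal G)\ge0.9$, and the following hold on $\mathcal G$.*

(i) *For all $x,x'\in C$, we have $|a(x)-\varphi(x)|\le2/\lambda$, $\|f(x)\|\le w_1+3$, and*
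$$F(x')\ge F(x)+\langle f(x),x'-x\rangle+\tfrac12\|x'-x\|^2-2\nu.\tag{13}$$

(ii) *The mapping $f$ belongs to $\mathcal F(n,\kappa)$, with solution $x^*$.*

(iii) *A point $x\in C$ is final if $F(x)\le F^*+1/8$ or $\|x-x^*\|\le n^{-2}$. At points that are not final, $f=f_0$.*

(iv) *If $p\le P$ and $x\in C\setminus\Omega_p$, then level $p$ is selected at no vertex of $x$.*

*Proof.* The norm conditions fail with probability at most $Pe^{-n/2}$. There are at most $Pw_1^{4n}$ noise vectors, and each violates its bound with probability at most $2(n+1)e^{-\lambda^2/(2n+2)}$. Since $\ln w_1=25^P\ln n$, the total is $o(1)$. The rows of all the $A_p$ span a uniformly random subspace of dimension at most $n/100$. By Markov's inequality, the distance condition fails with probability at most $0.04$.

(i) Let $y$ be a vertex of $x$, and let level $p$ be selected at $y$. The first coordinate of its noisy report is within $1/\lambda$ of $\varphi(y)$, and $w_p\|A_py\|\ge\varphi(y)-2/\lambda$. The function $\varphi$ is $w_1$-Lipschitz, and $w_1\|x-y\|\le1/\lambda$. Using (11) and averaging over the vertices, we get $|a(x)-\varphi(x)|\le2/\lambda$, $\|b(x)\|\le w_1+1$, and
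$$\langle b(x),x'\rangle\le\varphi(x')+1/\lambda,\qquad\langle b(x),x\rangle\ge\varphi(x)-6/\lambda.$$
This gives the bound on $\|f\|$, and also
$$F(x')\ge F(x)+\langle f_0(x),x'-x\rangle+\tfrac12\|x'-x\|^2-\nu.\tag{14}$$
If $\chi(x)>0$, then $F(x)<F^*+2\nu$. In that case strong convexity gives
$$F(x')\ge F^*+\tfrac12\|x'-x^*\|^2\ge F(x)-2\nu+\langle x-x^*,x'-x\rangle+\tfrac12\|x'-x\|^2.$$
A convex combination of this inequality and (14) proves (13).

(ii) Clearly $f(x^*)=0$. If $\chi(x)<1$, then $F(x)>F^*+\nu$, and (14) with $x'=x^*$ gives $\langle f_0(x),x-x^*\rangle\ge\frac12\|x-x^*\|^2$. Hence (3) holds.

On each simplex, every partial derivative of $b$ is a difference of two vertex values divided by $\rho_1/n$. So $b$ is $4n^{3/2}w_1^4$-Lipschitz. The function $\chi$ is $\lambda(w_1+2)$-Lipschitz. The Lipschitz constant of $f$ is therefore at most
$$2+4n^{3/2}w_1^4+\lambda(w_1+2)(w_1+5)\le w_1^5.$$

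(iii) Evaluating $F$ at the projection of $e_1$ onto $\bigcap_p\ker A_p$ shows that $F^*\le1/8$. If $F(x)\le1/4$, then $\|x\|\ge1-2^{-1/2}>1/4$ and $\|A_Px\|\le1/(4w_P)$, so $x$ is final. This covers every point with $\chi(x)>0$. Moreover, $\|x^*\|\ge1/2$ and $\|A_Px^*\|\le1/w_P$, so all points of $C$ within $n^{-2}$ of $x^*$ are final.

(iv) Here $p\ge2$. For each vertex $y$ of $x$,
$$w_{p-1}\|A_{p-1}y\|\ge w_{p-1}\rho_p/n-1=w_p^2/n-1>2w_p+2\ge w_p\|A_py\|+2/\lambda.$$
So the noisy report of level $p-1$ has a larger first coordinate than that of level $p$. $\square$

## 4. The Lower Bound and Its Analysis

In Lemmas 8 and 9 we fix a deterministic Algorithm 1 with $M\le n^{2-\delta}$ and $N<g^P$. In Step 2 it receives $(a(x^t),b(x^t))$ instead of $f(x^t)$. Note that $\ln N\le\ln^2n$.

A *$p$-chain* is a subsequence of the query points, all in $\Omega_p$, in which each point is at distance greater than $\rho_p$ from the span of its predecessors. The span of the empty set is $\{0\}$. Every subsequence of a $p$-chain is a $p$-chain, and a final point is a $(P+1)$-chain of length one.

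**Lemma 8.** *Fix $p\le P$, $1\le j\le k$, a time $t\le N$ and a state $\psi\in\{0,1\}^M$. Start the algorithm at time $t$ in state $\psi$. Let $\mathcal E(p,j,t,\psi)$ be the event that some initial segment of this run contains a $(p+1)$-chain of length $j$ but no $p$-chain of length $gj$. Then*
$$\Pr\big(\mathcal G\cap\mathcal E(p,j,t,\psi)\big)\le e^{-jm/5}.$$

*Proof.* Condition on the matrices and noise vectors of all levels other than $p$. This fixes $\Omega_p$. We compare two auxiliary runs, both started from $(t,\psi)$.

The *restricted run* keeps a list of points, initially empty, whose span we call $L$. It treats a query $x$ as follows.

* If $x\notin\Omega_p$, the answer is formed from the other levels only.
* If $x\in\Omega_p$ and $\operatorname{dist}(x,L)>\rho_p$, then $x$ is added to the list. If the list now has $gj$ points, the run stops and this query is discarded.
* If $x\in\Omega_p$ and the run has not stopped, the answer is formed from all levels.

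The list is always a $p$-chain. Let $\mathcal E'$ be the event that the queries of this run contain a $(p+1)$-chain of length $j$. By Lemma 7(iv), on $\mathcal G$ the restricted run agrees with the original one until it stops. Thus $\mathcal G\cap\mathcal E(p,j,t,\psi)$ implies both $\mathcal E'$ and $\|\Gamma_p\|\le3\sqrt n$.

The *simulated run* differs in one respect. When the noisy report of level $p$ at a lattice point $y$ is needed for the first time, say for the query $x$, it is drawn from
$$\mathcal N\big(D_p(\Pi_Lx),\lambda^{-4}I\big)\qquad\text{instead of}\qquad\mathcal N\big(D_p(y),\lambda^{-4}I\big).$$
The same value is reused whenever that report is needed again. The simulated run requires only one product with $A_p^TA_p$ for each listed point, so at most $gj$ products.

Fix a set of $j$ times. Perform the simulated run, and then multiply $A_p^TA_p$ by the points queried at those times, if the run reaches them. This is a procedure of the kind in Lemma 6. If these points form a $(p+1)$-chain, their matrix $X$ satisfies
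$$\operatorname{vol}X>\rho_{p+1}^j,\qquad\operatorname{vol}(A_pX)\le(\rho_{p+1}/n)^j,$$
which violates (9). A union bound over the sets of times gives
$$\Pr\nolimits_{\rm sim}\big(\mathcal E',\ \|\Gamma_p\|\le3\sqrt n\big)\le N^jJe^{-jm/2}.\tag{15}$$

Now also fix $\Gamma_p$ with $\|\Gamma_p\|\le3\sqrt n$. Both runs, and the event $\mathcal E'$, are then the same function of the sequence of newly drawn reports. Pad this sequence to length $(n+1)N$ by draws that have the same law in both runs.

Given the earlier draws, the next report is Gaussian with covariance $\lambda^{-4}I$ in both runs. Since $\|y-\Pi_Lx\|\le\rho_1+\rho_p\le2\rho_p$, the two means differ by at most
$$2\lambda w_p^2\cdot2\rho_p=4\lambda/w_p\le4\lambda^{-4}.$$
Gaussian densities $h,h'$ with covariance $\lambda^{-4}I$ and means at distance $d$ satisfy $\int h^2/h'=\exp(\lambda^4d^2)$. Integrate the draws one at a time, starting from the last. The likelihood ratio of the restricted run to the simulated run then has second moment at most
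$$\exp\big(16(n+1)N\lambda^{-4}\big)\le e$$
under the simulated law. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_{\rm res}(\mathcal E'\mid\Gamma_p)\le\big(e\Pr\nolimits_{\rm sim}(\mathcal E'\mid\Gamma_p)\big)^{1/2}.$$

Integrate over $\{\|\Gamma_p\|\le3\sqrt n\}$, and use Jensen's inequality and (15). The required probability is at most $(eN^jJe^{-jm/2})^{1/2}$. This is at most $e^{-jm/5}$, since $\ln(NJ)=o(m)$. $\square$

**Lemma 9.** *The probability that $\mathcal G$ holds and the algorithm queries a final point is at most $0.1$.*

*Proof.* Apply Lemma 8 for every $p\le P$ in two ways: with the initial pair $(1,\psi_1)$ and every $j\le k$, and with every pair $(t,\psi)$ and $j=k$. By (7), the sum of the probabilities is at most
$$P\sum_{j\ge1}e^{-jm/5}+PN2^Me^{-km/5}\le0.1.$$
Suppose that $\mathcal G$ holds and none of these events occurs. A time interval of the actual run that begins at time $t$ is an initial segment of the run started from $(t,\psi_t)$. So for every $p\le P$:

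(a) if the run contains a $(p+1)$-chain of length $j\le k$, then it contains a $p$-chain of length $gj$;

(b) every time interval containing a $(p+1)$-chain of length $k$ contains a $p$-chain of length $gk$.

Assume that a final point is queried, and put $N_p=g^{P+1-p}$. We prove the following by downward induction on $p$. If $N_p\le k$, the run contains a $p$-chain of length $N_p$. If $N_p>k$, there are $N_p/k$ disjoint time intervals, each containing a $p$-chain of length $k$. The quotient is an integer because $g$ and $k$ are powers of two.

The final point settles $p=P+1$. If $N_{p+1}\le k$, then (a) gives a $p$-chain of length $N_p$. When $N_p>k$, we cut it into consecutive pieces of length $k$. If $N_{p+1}>k$, we apply (b) in each of the intervals and cut each resulting chain into $g$ consecutive pieces. This completes the induction.

For $p=1$ we obtain at least $N_1=g^P$ queries, contrary to $N<g^P$. $\square$

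**Theorem 10.** *For every $\delta\in(0,1)$ there is $n_0$ with the following property. Let $n\ge n_0$, let $P$ be an integer with $1\le P\le\ln n$, and put $\kappa=n^{5\cdot25^P}$. Suppose that Algorithm 1 uses $M\le n^{2-\delta}$ bits and, for each $f\in\mathcal F(n,\kappa)$, finds a point within $n^{-2}$ of the solution with probability at least $1/2$. Then*
$$N\ge n^{\delta P/10}.$$
*This remains true if success is required only for those $f\in\mathcal F(n,\kappa)$ that also satisfy*
$$\langle f(x)-f(y),x-y\rangle\ge\|x-y\|^2-n^{-4^P},\qquad\forall x,y\in C.\tag{16}$$

*Proof.* On $\mathcal G$, the mapping (12) belongs to $\mathcal F(n,\kappa)$. Adding (13) to the same inequality with the points exchanged gives (16), because $4\nu=28n^{-5^P}\le n^{-4^P}$.

Run the algorithm with $f_0$ in place of $f$. This needs only the answers $(a,b)$ and no extra memory. By Lemma 7(iii), the two runs have the same queries up to and including the first final point, and a successful run on $f$ contains a final point. So, over the instance and the seed, the probability that $\mathcal G$ holds and the run on $f_0$ queries a final point is at least $0.45$. Some fixed seed achieves this probability. Lemma 9 then forces $N\ge g^P\ge n^{\delta P/10}$. $\square$

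**Corollary 11.** *Let $\delta\in(0,1)$ and $\alpha>0$. No randomized algorithm solves the problems in $\mathcal F(n,\kappa)$, in the sense of Theorem 10 and for all large $n$ and all $\kappa\ge n$, with at most $(n\ln\kappa)^\alpha$ evaluations and $n^{2-\delta}(\ln\kappa)^\alpha$ bits.*

*Proof.* Fix $P\ge20(\alpha+1)/\delta$ and take $\kappa=n^{5\cdot25^P}$, so that $\ln\kappa=O(\ln n)$. For large $n$ the memory is at most $n^{2-\delta/2}$. Theorem 10, applied with $\delta/2$, gives $N\ge n^{\alpha+1}$, a contradiction. $\square$

The corollary covers every method that stores $n^{1-\delta}$ vectors with $(\ln\kappa)^{O(1)}$ bits per coordinate. This includes implementations at that precision of the algorithms in [1–3], with any other rule for the direction, the line search or the hyperplane. Evaluations outside $C$ do not help, since $f$ extends to $\mathbb R^n$ as $f\circ\Pi_C$.

*Remark 12.* The exponent 2 cannot be increased. Suppose a convex subset of $C$ contains a ball of radius $r\le1/n$ and is given by a separation oracle. The cutting plane method in [13] finds a point of it with $O(n\ln(1/r))$ calls and $O(n^2\ln(1/r))$ bits. If $f\in\mathcal F(n,\kappa)$, $\|x-x^*\|>n^{-2}$ and $\|u-x^*\|\le1/(2\kappa n^2)$, then
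$$\langle f(x),x-u\rangle\ge\|x-x^*\|\big(\tfrac12\|x-x^*\|-\kappa\|u-x^*\|\big)>0.$$
So, until a point within $n^{-2}$ of $x^*$ is queried, $f$ separates each query from a fixed ball of radius $1/(4\kappa n^2)$ in $C$. For $\kappa\ge n$, the task in Theorem 10 therefore needs only $O(n\ln\kappa)$ evaluations when $O(n^2\ln\kappa)$ bits are available.

## 5. The Modified Problem: Convex Minimization

Let $h:C\to\mathbb R$ be convex and 1-Lipschitz. An *$\eta$-oracle* for $h$ is a fixed mapping $x\mapsto(v(x),d(x))$ such that, for all $x,y\in C$,
$$|v(x)-h(x)|\le\eta,\qquad\|d(x)\|\le1,\qquad h(y)\ge h(x)+\langle d(x),y-x\rangle-\eta.$$
In Step 2 of Algorithm 1, the answer is now $(v(x^t),d(x^t))$.

An error $\eta\le\varepsilon/2$ does not hinder cutting plane methods. If $h(x)>\min_Ch+\varepsilon$, then $d(x)$ separates $x$ from all points of $C$ within $\varepsilon/2$ of a minimizer. For $\varepsilon\le1/n$, the method of Remark 12 thus finds an $\varepsilon$-minimizer with $O(n\ln(1/\varepsilon))$ queries and $O(n^2\ln(1/\varepsilon))$ bits.

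**Theorem 13.** *Let $\delta,n,P$ be as in Theorem 10, and put*
$$\varepsilon=n^{-5\cdot25^P},\qquad\eta=\varepsilon\,n^{-4^P}.$$
*Suppose that a randomized algorithm uses at most $n^{2-\delta}$ bits. Suppose that, for every convex 1-Lipschitz $h$ and every $\eta$-oracle for $h$, it finds with probability at least $1/2$ a point $x$ with $h(x)\le\min_Ch+\varepsilon$. Then it makes at least $n^{\delta P/10}$ queries.*

*Proof.* On $\mathcal G$, take
$$h=8\varepsilon F,\qquad v(x)=8\varepsilon\big(a(x)+\tfrac12\|x-e_1\|^2\big),\qquad d=8\varepsilon f.$$
Since $8\varepsilon(w_1+3)\le1$, the function $h$ is 1-Lipschitz and $\|d\|\le1$. Since $16\varepsilon\nu\le\eta$, Lemma 7(i) shows that $(v,d)$ is an $\eta$-oracle.

An $\varepsilon$-minimizer of $h$ satisfies $F(x)\le F^*+1/8$ and is therefore final. Before the first final point, $d=8\varepsilon f_0$, so the answers can be computed from $(a,b)$. Fixing the seed and applying Lemma 9, as in the proof of Theorem 10, gives $N\ge g^P$. $\square$

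## 6. Conclusion

Under property (2), Lipschitz continuity and a global error bound, a number of evaluations polynomial in $n$ and $\ln\kappa$ is attainable with $O(n^2\ln\kappa)$ bits. It is unattainable with $n^{2-\delta}(\ln\kappa)^{O(1)}$ bits, for any $\delta>0$. New combinations of a few directions may improve a double projection algorithm in other respects, but they cannot give it the guarantee of a cutting plane method. The same threshold governs convex minimization with a slightly inexact oracle.

Two questions remain. First, for $\kappa=n^c$ with $c$ a large constant, our bound is $n^{\Omega(\delta\ln c)}$, and we do not know whether a fixed power of $\kappa$ is necessary. Second, the proof relies on the perturbation that causes the additive error in (16). It does not settle the case of exactly monotone mappings, or the exact-oracle question of [6].
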